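# The approximation threshold for persistent excitation under hard constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is to be excited for identification while $m$ symmetric linear constraints on its state and input hold at all times. A semidefinite program, followed by a sampled constraint check, attains the largest possible long-run excitation level to within a factor $O(\min\{\sqrt m,\log (m\tau)\})$, where $\tau$ is a settling time. Our main result is that this factor is essentially optimal among all efficient methods. Under the randomised Exponential Time Hypothesis, no polynomial-time algorithm achieves a factor $O(\sqrt m/(\log m)^{13})$ or $O(\log\tau/(\log\log\tau)^{13})$, even for a known, disturbance-free model with one input and one parameter. The hard plants are undamped and have many more states than constraints; the bound in $\tau$ also holds for bounded constraint sets. We also treat unknown reachable plants with tightly bounded i.i.d. disturbances and a robustly invariant set that leaves a constraint margin $\rho$. For these, an adaptive controller satisfies the constraints, identifies the parameters, and attains the first factor, times $\rho^{-2}$, against every admissible input sequence.

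## 1. Introduction

An adaptive predictive controller must keep the plant within its constraints and must also move it enough to identify its parameters. The second requirement is expressed as a Persistent Excitation (PE) condition, a lower bound on the Gramian of the regressors. This condition is nonconvex, and much of the work on adaptive Model Predictive Control (MPC) looks for tractable substitutes.

Genceli and Nikolaou (1996) and Marafioti et al. (2014) place excitation constraints in the online optimisation, and Lu et al. (2021) linearise them. Lu and Cannon (2022a) add a random signal to the terminal control law. Lu and Cannon (2022b), the starting point of this paper, remove the PE constraints from the optimisation. They test its solution on sampled trajectories and use a fallback plan if the test fails. The resulting excitation level is positive, but it is not compared with the level that the constraints allow.

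Such comparisons exist in input design. Power constraints lead to convex problems in the input spectrum (Jansson and Hjalmarsson, 2005) and to adaptive designs with optimality guarantees (Wagenmaker and Jamieson, 2020; Ito and Proutiere, 2026). For amplitude constraints on the input alone, Manchester (2010) gives a randomised design whose expected information is within a factor $\pi/2$ of optimal. For output constraints he points to the bound of Nemirovski et al. (1999), which is logarithmic in the number of constraints and so deteriorates with the length of the experiment. Liu and Khosravi (2026) give an online design that meets output constraints with high probability. None of this work determines how much excitation a tractable method must give up under hard state constraints.

In this paper we determine that loss, up to logarithmic factors and under a standard complexity hypothesis. With $m$ constraints and settling time $\tau$, a convex design loses a factor $\gamma=O(\min\{\sqrt m,\log(m\tau)\})$ (Theorem 1). This bound combines known rounding techniques, and it extends to unknown parameters and disturbances when there is a constraint margin (Theorem 2). The main result, Theorem 3, is that under the randomised Exponential Time Hypothesis no polynomial-time algorithm improves either $\sqrt m$ or $\log\tau$ by more than a power of its logarithm.

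Quadratic programming over general polytopes is known to be hard to approximate (Bellare and Rogaway, 1995). However, a static problem with $m$ symmetric constraints can be approximated within $O(\log m)$ (Nemirovski et al., 1999), so the increase to $\sqrt m$ is caused by the dynamics. Many resonant modes can share one amplitude constraint efficiently only if their frequencies have strong arithmetic relations. We show that finding such a set of modes is hard.

Section 2 states the problem. Section 3 gives the convex design and the adaptive controller, and Section 4 analyses the closed loop. Section 5 proves the lower bound.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ its unit ball, $\oplus$ the Minkowski sum and $\succeq$ the semidefinite order. Logarithms are natural. For a sequence $z$ we write $S_T(z)=T^{-1}\sum_{t<T}z_tz_t^\top$.

## 2. Excitation of a constrained system

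Let $z_t=(x_t,u_t)\in\mathbb R^{n_x+n_u}$ collect the state and input of the system
$$x_{t+1}=G(\theta^*)z_t+Fw_t,\qquad G(\theta)=[A(\theta)\ \ B(\theta)]=G_0+\sum_{i=1}^p\theta_iG_i. \tag{1}$$
The constraints are
$$z_t\in\mathcal Z=\{z:\ |c_i^\top z|\le1,\ i=1,\dots,m\},$$
where $\mathcal Z$ need not be bounded. With $E=[I\ \ 0]$, a *$\theta$-trajectory* is a sequence that satisfies the disturbance-free dynamics $Ez_{t+1}=G(\theta)z_t$.

**Assumption 1 (Settling time).** A polytope $\Theta_0\ni\theta^*$, an integer $\tau\ge2$ and a bound $R$ are known, such that for every $\theta\in\Theta_0$ and every $\theta$-trajectory $z_0,\dots,z_{\tau-1}$ in $\mathcal Z$:

(a) $\|z_0\|\le R$;

(b) some $\theta$-trajectory $d_0,\dots,d_{\tau-1}$ in $\tau\mathcal Z$ satisfies $Ed_0=Ez_0$ and $G(\theta)d_{\tau-1}=0$.

Thus an admissible state can be brought to rest in $\tau$ steps if the constraints are relaxed by the factor $\tau$. By compactness, such a $\tau$ exists whenever $\mathcal Z$ is bounded and all models in $\Theta_0$ are reachable.

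### 2.1 Excitation level

The regressor is $\Phi(z)=[G_1z\ \cdots\ G_pz]$. Let $\Psi$ be the linear map with $\Psi(zz^\top)=\Phi(z)^\top\Phi(z)$, and define
$$\ell(\Sigma)=\lambda_{\min}(\Psi(\Sigma)).$$
This function is continuous, concave, positively homogeneous and monotone. The *optimal excitation level* of the model $\theta$ is
$$\epsilon^*(\theta)=\sup\Bigl\{\limsup_{T\to\infty}\ell(S_T(z)):\ z\text{ is a $\theta$-trajectory in }\mathcal Z,\ x_0=0\Bigr\}.$$
If such a trajectory satisfies the usual condition $\sum_{k=t}^{t+N_u-1}\Phi(z_k)^\top\Phi(z_k)\succeq\epsilon_\Phi I$ for all $t$, then $\epsilon_\Phi/N_u\le\epsilon^*(\theta)$.

### 2.2 Uncertainty and set-based estimation

The remaining assumptions are needed only for the adaptive controller. They are of the same type as those of Lu and Cannon (2022b).

**Assumption 2 (Identifiability).** The pair $(A(\theta^*),B(\theta^*))$ is reachable, and $G_1,\dots,G_p$ are linearly independent.

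**Assumption 3 (Disturbance).** The $w_t$ are i.i.d. in a known compact convex set $\mathcal W$. For each $\delta>0$, $\inf_{w\in\partial\mathcal W}\mathbb P\{\|w_t-w\|<\delta\}>0$.

**Assumption 4 (Margin).** A gain $K$, a compact set $\mathcal X_T\ni x_0$ and constants $\rho\in(0,1]$, $\nu>0$ are known, such that for all $\theta\in\Theta_0$ the matrix $A_K(\theta)=A(\theta)+B(\theta)K$ is Schur stable and
$$\{(x,Kx):x\in\mathcal X_T\}\subseteq(1-\rho)\mathcal Z,\qquad A_K(\theta)\mathcal X_T\oplus F\mathcal W\oplus\nu\mathbb B\subseteq\mathcal X_T .$$

A tube MPC law can be used beforehand to bring the state into $\mathcal X_T$. The parameter set estimate is
$$\Theta_t=\{\theta\in\Theta_0:\ x_{k+1}-G(\theta)z_k\in F\mathcal W\ \text{ for all }k<t\},$$
and it always contains $\theta^*$.

## 3. Sample-based excitation

We optimise excitation by a convex program and use sampling to deal with the constraints. Replacing amplitudes by mean squares gives the set
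$$\mathcal C(\theta)=\{\Sigma\succeq0:\ E\Sigma E^\top=G(\theta)\Sigma G(\theta)^\top,\ \ c_i^\top\Sigma c_i\le1\ \ \forall i\}$$
and, for a given $\Sigma^0\succeq0$, the semidefinite program
$$\bar\epsilon(\theta,\Sigma^0)=\max_{\Sigma\in\mathcal C(\theta)}\ell(\Sigma^0+\Sigma). \tag{2}$$
An infinite $\theta$-trajectory $z$ in $\mathcal Z$ is bounded, and $ES_TE^\top-GS_TG^\top=(x_0x_0^\top-x_Tx_T^\top)/T$. Hence
$$\text{every limit point of }S_T(z)\text{ lies in }\mathcal C(\theta). \tag{3}$$
For the converse direction, define
$$H=4\tau(\tau+1),\qquad \gamma=16\min\{72\sqrt m,\ 2\log(24mH)\}.$$
The next lemma combines a factorisation used by Rantzer (1996) with Gaussian rounding (Nemirovski et al., 1999) and randomised rounding for packing problems (Raghavan and Thompson, 1987).

**Lemma 1.** Let Assumption 1 hold, $\theta\in\Theta_0$ and $\Sigma\in\mathcal C(\theta)$. There is a random $\theta$-trajectory $y_0,\dots,y_{H-1}$ in $\mathcal Z$ with $\mathbb E\,y_ty_t^\top\succeq8\Sigma/\gamma$ for all $t$.

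**Proof.** Write $\Sigma=YY^\top$ with $Y$ of full column rank. Since $(GY)(GY)^\top=(EY)(EY)^\top$, there is an orthogonal $O$ with
$$GY=EYO. \tag{4}$$
Therefore $YO^tg$ is a $\theta$-trajectory for every vector $g$. We give one construction for each term in $\gamma$.

First let $g$ be standard Gaussian and $b^2=2\log(24mH)$. Check whether $YO^tg/b\in\mathcal Z$ for all $t<H$. Use this trajectory if so, and zero otherwise. By a union bound the check fails with probability at most $1/12$. For any vector $a$, the Cauchy–Schwarz inequality gives
$$\mathbb E[(a^\top YO^tg)^2\,1_{\rm fail}]\le\sqrt{3/12}\;a^\top\Sigma a .$$
Hence $\mathbb E\,y_ty_t^\top\succeq\Sigma/(2b^2)$.

For the second construction, choose an orthonormal basis in which $O$ is block diagonal, with blocks $O_j$ of order one or two. Partition $Y$ into corresponding blocks $Y_j$. Put $s_{ij}=\|Y_j^\top c_i\|$ and $\pi_j=\max_is_{ij}$. Then $\sum_js_{ij}^2\le1$ and $\sum_j\pi_j^2\le m$, and $\pi_j>0$ by Assumption 1(a).

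Let the $b_j$ be independent Bernoulli variables with means $\pi_j^2/\sqrt m$, and put $L_i=\sum_jb_js_{ij}/\pi_j$. For $s\ge0$ and $v\in[0,1]$ we have $e^{sv}-1\le sv+e^sv^2$. Also $\sum_j\pi_js_{ij}\le\sqrt m$. Therefore
$$\mathbb E\,e^{sL_i}\le\exp(s+e^s/\sqrt m).$$
Taking $e^s=e\sqrt m$ gives $\mathbb P\{\max_iL_i\ge5\}\le e^{e-4}/m<1/2$. Each term of $L_i$ is at most one. So for every $j$, the check $\max_iL_i\le6$ passes with probability at least $1/2$ given $b_j=1$.

Let the $g_j$ be independent and uniform on spheres, with $\mathbb E\,g_jg_j^\top=I$, so that $\|g_j\|\le\sqrt2$. If the check passes, use
$$y_t=\sum_j\frac{b_j}{6\sqrt2\,\pi_j}\,Y_jO_j^tg_j\in\mathcal Z ,$$
and otherwise use zero. The cross terms have zero mean, so $\mathbb E\,y_ty_t^\top\succeq\Sigma/(144\sqrt m)$. ∎

In particular $\operatorname{tr}\Sigma\le\gamma R^2$ on $\mathcal C(\theta)$, so (2) has a maximiser.

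A *burst* is a $\theta$-trajectory $\bar z_0,\dots,\bar z_{H-1}$ in $\mathcal Z$ with $E\bar z_0=0$ and $G(\theta)\bar z_{H-1}=0$. Bursts can be concatenated, and by Assumption 1(a) they are bounded by $R$.

**Lemma 2.** Under Assumption 1, for every $\theta$-trajectory $y_0,\dots,y_{H-1}$ in $\mathcal Z$ there is a burst with $\bar z_t=y_t/2$ for $H/4\le t\le3H/4$.

**Proof.** Let $\phi_t$ rise linearly from 0 to 1 on $[0,\tau^2]$, equal 1 until $3H/4$, fall linearly to 0 over the next $\tau^2$ steps, and then remain 0. For $1\le s\le H-\tau$, let $d^s$ be the trajectory of Assumption 1(b) that starts from $Ey_s$, extended by zeros. Put
$$2\bar z_t=\phi_ty_t-\sum_{1\le s\le \min\{t,H-\tau\}}(\phi_s-\phi_{s-1})\,d^s_{t-s}.$$
The term with $s=t$ cancels the state increment caused by the change in $\phi$, so $\bar z$ is a $\theta$-trajectory with $\bar z_0=0$. At most $\tau$ terms of the sum are nonzero, and each lies in $\tau^{-1}\mathcal Z$. Hence $\bar z_t\in\mathcal Z$. The corrections from the two ramps have ended by times $H/4$ and $H$ respectively. ∎

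To *sample a burst* from $\Sigma$, draw $y$ as in Lemma 1, compute the least-norm burst with the property in Lemma 2, and multiply it by an independent random sign. Then
$$\mathbb E\,S_H(\bar z)\succeq\Sigma/\gamma. \tag{5}$$

**Theorem 1.** Under Assumption 1, $\ \bar\epsilon(\theta,0)/\gamma\le\epsilon^*(\theta)\le\bar\epsilon(\theta,0)$ for all $\theta\in\Theta_0$.

**Proof.** The upper bound follows from (3). For the lower bound, concatenate independent bursts sampled from a maximiser of (2), and apply (5) and the strong law of large numbers. ∎

**Remark 1.** The size of (2) does not depend on $\tau$. For a reachable model with rational data, take rest-to-rest trajectories of length $2n_x+1$ through each coordinate vector. Summing $z_tz_t^\top$ over them and rescaling gives a strictly feasible point of polynomial bit length. The ellipsoid method therefore computes $\bar\epsilon(\theta,0)$ within a factor of two, in time polynomial in the bit length of the data and $R$.

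The adaptive controller tracks bursts designed for the current parameter estimate. Write $\bar z_t=(\bar x_t,\bar u_t)$ for the reference and $e_t=x_t-\bar x_t$. Let $R_\Phi=\max_{\|z\|\le R}\|\Phi(z)\|$. Let $\mathcal S$ be a ball of positive radius centred at zero such that $\{0\}\times\mathcal S\subseteq\rho\mathcal Z$ and $B(\theta)\mathcal S\subseteq\nu\mathbb B$ for all $\theta\in\Theta_0$.

> **Algorithm 1: Adaptive control with sampled bursts**
>
> In rounds $k=1,2,\dots$, with $t$ the starting time of the round:
>
> (a) If $k$ is a perfect square, apply $u=Kx+s$ for $n_x+1$ steps, with $s$ i.i.d. uniform on $\mathcal S$ and $\bar z=0$, and end the round.
>
> (b) Choose $\hat\theta_k\in\Theta_t$ and put $\hat\Sigma^0_k=S_t((e,Ke))$. Compute a maximiser $\Sigma_k$ of (2) for $(\hat\theta_k,\hat\Sigma^0_k)$.
>
> (c) Sample a burst from $\Sigma_k$ for the model $\hat\theta_k$. Multiply it by $\rho r_k$ to obtain $\bar z$, where $r_k=\min\{1,\nu/(R_\Phi D_t)\}$ and $D_t$ is the diameter of the bounding box of $\Theta_t$.
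>
> (d) Apply $u=\bar u+K(x-\bar x)$ for $H$ steps.

## 4. Closed loop properties

This section compares Algorithm 1 with arbitrary admissible inputs. These may be chosen with knowledge of $\theta^*$ and of all future disturbances.

**Theorem 2.** Under Assumptions 1–4, Algorithm 1 keeps $z_t\in\mathcal Z$ for all $t$ and all disturbances in $\mathcal W$. With probability 1, $\Theta_t\to\{\theta^*\}$ and
$$\liminf_{T\to\infty}\ell(S_T(z))\ \ge\ \frac{\rho^2}{8\gamma}\,\limsup_{T\to\infty}\ell(S_T(z'))$$
for every sequence $z'$ in $\mathcal Z$ that satisfies (1) with the same disturbances.

**Proof.** *Constraints.* We have $e_{t+1}=A_K(\theta^*)e_t+Fw_t+v_t$. Here $v_t=B(\theta^*)s_t$ in step (a), and $v_t=\Phi(\bar z_t)(\theta^*-\hat\theta_k)$ in step (d). In both cases $\|v_t\|\le\nu$. Hence $e_t\in\mathcal X_T$ and $z_t\in(1-\rho)\mathcal Z\oplus\rho\mathcal Z=\mathcal Z$. Also $z_t$ is bounded.

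*Convergence.* Fix $\delta\in\mathbb R^p\setminus\{0\}$, and let $t$ be the last instant of a round of type (a). By reachability, $z_t$ is a surjective linear function of the random inputs of that round, plus a term independent of them. The map $z\mapsto\Phi(z)\delta$ is nonzero, and the inputs are symmetrically distributed. Hence there is a $c>0$ such that $\|\Phi(z_t)\delta\|\ge c$ with probability at least $1/4$, given the earlier rounds.

On this event let $a$ be the unit vector along $-\Phi(z_t)\delta$. By Assumption 3, with conditional probability bounded away from zero,
$$a^\top Fw_t>\max_{w\in\mathcal W}a^\top Fw-c/2 .$$
Then $Fw_t-\Phi(z_t)\delta'\notin F\mathcal W$ for all $\delta'$ in a fixed neighbourhood of $\delta$, so these parameters $\theta^*+\delta'$ are excluded. Almost surely this happens in some round. Countably many such neighbourhoods cover $\mathbb R^p\setminus\{0\}$. The nested compact sets $\Theta_t$ therefore shrink to $\{\theta^*\}$, and so $\hat\theta_k\to\theta^*$ and $r_k\to1$.

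*Excitation.* Let $z^0$ be the response of (1) to $u=Kx$ from $x_0$. It lies in $\mathcal Z$, and by the ergodic theorem $S_T(z^0)$ converges almost surely to some $\Sigma^0$. Rounds of type (a) have density zero, so the mean square of $v_t$ tends to zero. By stability, so does that of $z_t-z_t^0-\bar z_t$, and $\hat\Sigma_k^0\to\Sigma^0$.

Condition on the disturbance sequence. Because of the random signs, the sums of $\bar z_t(z_t^0)^\top$ over successive rounds are bounded martingale differences. The martingale strong law and (5) now give
$$S_T(z)\succeq\Sigma^0+\frac{\rho^2}{\gamma}\operatorname{avg}_k\Sigma_k-o(1)I ,$$
where the average is over the bursts completed by time $T$. Since $\rho^2/\gamma\le1$ and $\ell$ is concave,
$$\liminf_T\ell(S_T(z))\ge\frac{\rho^2}{\gamma}\liminf_k\bar\epsilon(\hat\theta_k,\Sigma^0). \tag{6}$$

Factor a maximiser $\Sigma$ for $(\theta^*,\Sigma^0)$ as in (4), with $Y=[X;U]$, and put $V=U-KX$. The Sylvester equation
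$$X(\theta)O=A_K(\theta)X(\theta)+B(\theta)V$$
has a unique solution, continuous in $\theta$, because $A_K(\theta)$ is Schur stable. With $Y(\theta)=[X(\theta);KX(\theta)+V]$, the matrix $Y(\theta)Y(\theta)^\top$ tends to $\Sigma$ as $\theta\to\theta^*$. It belongs to $\mathcal C(\theta)$ after scaling by a factor that tends to one. The right side of (6) is therefore at least $(\rho^2/\gamma)\,\bar\epsilon(\theta^*,\Sigma^0)$.

Finally, $y=(z'-z^0)/2$ is a $\theta^*$-trajectory in $\mathcal Z$, and $S_T(z')\preceq2S_T(z^0)+8S_T(y)$. By (3), $\limsup_T\ell(S_T(z'))\le8\bar\epsilon(\theta^*,\Sigma^0)$. ∎

**Remark 2.** An i.i.d. excitation signal can lose much more. Consider $x^+=(1-1/\tau+\theta)x+u/\tau$ at $\theta=0$, with $|x|,|u|\le1$. A constant input gives level 1, whereas a zero-mean i.i.d. input gives at most $1/(2\tau-1)$. Here $m=2$, so $\gamma$ is bounded independently of $\tau$.

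## 5. Limits of tractable excitation

This section shows that no efficient method substantially improves the factor $\gamma$. We use the following hypothesis (see Impagliazzo et al., 2001).

**Randomised Exponential Time Hypothesis (rETH).** No bounded-error randomised algorithm decides satisfiability of 3-CNF formulas with $n_0$ clauses in time $2^{o(n_0)}$.

We also use the quasi-linear PCP theorem of Dinur (2007), with the degree reduction of Papadimitriou and Yannakakis (1991).

**Proposition 1.** There are constants $\eta_0>0$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $n_0$ clauses to 3-CNF formulas with $n\le n_0(\log n_0)^{O(1)}$ clauses, with the following properties. Each variable of the image occurs in at most $\Delta$ clauses. Satisfiable formulas have satisfiable images. For an unsatisfiable formula, every assignment violates at least $\eta_0n$ clauses of the image.

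Fix such an image formula, with $n$ large, and put
$$\lambda=\lceil n^{1/5}\rceil,\qquad h=2^\lambda,\qquad M=h^2 .$$
Thus $\sqrt n\le\lambda^{5/2}$. We construct a plant whose excitation level is at least $M/8$ if the formula is satisfiable, and $O(h\lambda^8)$ otherwise.

### 5.1 Tests that cannot be passed from short lists

The first step is a form of the birthday repetition of Aaronson et al. (2014). Split the variables into $O(\sqrt n)$ *blocks* of size at most $\lceil\sqrt n\rceil$. Each clause shares a block with $O(\sqrt n)$ other clauses. Greedy colouring therefore splits the clauses into $O(\sqrt n)$ *classes*, each with at most one clause touching any given block. In particular, each class has $O(\sqrt n)$ clauses.

Classes and blocks are called *questions*. A *label* of a block is an assignment to its variables. A label of a class is an assignment to its variables that satisfies its clauses. Each question has $2^{O(\sqrt n)}$ labels. Two labels are *consistent* if they agree on their common variables.

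Suppose the formula is unsatisfiable, and give every question a label. The block labels violate at least $\eta_0n$ clauses, and each violated clause makes a different class–block pair inconsistent. There are $O(n)$ pairs. Hence, for a constant $\eta\in(0,1)$,
$$\text{every labelling is inconsistent on at least a fraction $\eta$ of the pairs.} \tag{7}$$

Put
$$T_0=\lfloor2(1+\log M)/\eta\rfloor,\qquad d=\lceil8(T_0+1)\log(2M)/\eta\rceil=O(\lambda^2).$$
A *test* has $2d$ *slots*, filled with independent uniformly random classes $\alpha_1,\dots,\alpha_d$ and blocks $\beta_1,\dots,\beta_d$. An *answer* gives each slot a label so that all $d^2$ class–block pairs are consistent.

The lists in the next lemma may be far longer than the number of questions. The proof adapts the method of restricting vertices from property testing (Alon and Krivelevich, 2002), with a logarithmic potential. Aaronson et al. (2014) give a related subsampling theorem.

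**Lemma 3.** Suppose the formula is unsatisfiable, and fix a list of at most $M$ labels for each question. A random test has an answer drawn from these lists with probability at most $1/M$.

**Proof.** We may assume the lists are nonempty. Index each block list by $1,\dots,M$, with repetitions if necessary, and fix a string $\sigma\in\{1,\dots,M\}^{T_0}$.

We maintain a subset $R_\alpha$ of the list of each class $\alpha$, initially the whole list. For a label $b$ of a block $\beta$, let $k(\beta,b)$ be the average over $\alpha$ of the fraction of $R_\alpha$ that is inconsistent with $b$. Empty sets contribute zero. Call $\beta$ *restrictive* if $k(\beta,b)\ge\eta/2$ for every label $b$.

Reveal the pairs $(\alpha_j,\beta_j)$ in order. Call step $j$ *active* if $R_{\alpha_j}$ is empty or $\beta_j$ is restrictive. If $\beta_j$ is restrictive, use the next symbol of $\sigma$ to select a label from its list, and delete from every $R_\alpha$ the labels inconsistent with it.

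The average over $\alpha$ of $\sum_{i=1}^{|R_\alpha|}1/i$ starts at no more than $1+\log M$. It falls by at least $\eta/2$ at each restrictive step. Hence there are at most $T_0$ restrictive steps.

At any stage, label each class uniformly from $R_\alpha$, or arbitrarily if $R_\alpha$ is empty, and give each block a label minimising $k$. By (7), for uniformly random $\alpha$ and $\beta$,
$$\eta\le\mathbb P\{R_\alpha=\emptyset\}+\mathbb P\{\beta\text{ is restrictive}\}+\eta/2 .$$
Each step is therefore active with conditional probability at least $\eta/4$. The number $N_a$ of active steps satisfies $\mathbb E\,2^{-N_a}\le(1-\eta/8)^d$, so
$$\mathbb P\{N_a\le T_0\}\le2^{T_0}e^{-\eta d/8}.$$

If the test has an answer from the lists, some $\sigma$ selects the labels of that answer. For this $\sigma$, the answer's label for $\alpha_j$ is never deleted from $R_{\alpha_j}$. Only restrictive steps are then active, so $N_a\le T_0$. A union bound over $\sigma$ gives probability at most $(2M)^{T_0}e^{-\eta d/8}\le1/M$. ∎

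Now draw $M$ independent tests. A *mode* is a pair consisting of a test and an answer to it. Let $\mathcal E_j$ be the set of modes of test $j$, let $\mathcal E=\bigcup_j\mathcal E_j$, and put $N=|\mathcal E|$. If some $\mathcal E_j$ is empty, the formula is unsatisfiable and the reduction stops.

A *token* is a triple (slot, question, label). Let $\mathcal V_s$ be the set of tokens of slot $s$, and $\mathcal V=\bigcup_s\mathcal V_s$. A mode $e$ has one token $v_s(e)$ in each slot. The sizes satisfy
$$\log|\mathcal V|=O(\lambda^{5/2}),\qquad \log N=O(\lambda^{9/2})=O(n^{9/10}). \tag{8}$$
A set of tokens *covers* test $j$ if it contains all the tokens of some mode in $\mathcal E_j$.

**Lemma 4.** (a) If the formula is satisfiable, a set of $O(\lambda^{9/2})$ tokens covers all $M$ tests.

(b) Otherwise, with probability at least $0.99$, every set of at most $2dh$ tokens covers at most $J=O(h\lambda^{9/2})$ tests.

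**Proof.** For (a), take the $O(d\sqrt n)$ tokens that agree with a satisfying assignment.

For (b), a fixed set of at most $2dh\le M$ tokens defines lists as in Lemma 3. It covers each test independently with probability at most $1/M$. It therefore covers $J$ or more tests with probability at most $\binom MJM^{-J}\le2^{1-J}$. There are at most $(|\mathcal V|+1)^{2dh}$ such sets. Take $J=\lceil2dh\log_2(|\mathcal V|+1)\rceil+8$. ∎

### 5.2 From tests to frequencies

Give the $i$th mode the integer $\kappa_e=i+2Ni^2\le3N^3$. A sum $\kappa_e+\kappa_{e'}$ determines the sum of the two indices and the sum of their squares, and hence the unordered pair $\{e,e'\}$.

Let $y=(y_0,(y_v)_{v\in\mathcal V})$ range over the torus of complex vectors with entries of modulus one. Define
$$\chi_e(y)=y_0^{\kappa_e}\prod_{s=1}^{2d}y_{v_s(e)},\qquad f_a(y)=\sum_{e\in\mathcal E}a_e\chi_e(y),\quad a\in\mathbb C^{\mathcal E}.$$
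Norms $\|\cdot\|_r$ and expectations refer to the uniform measure on this torus.

The next lemma shows that, whatever the phases of $a$, a signal with a small peak must concentrate its power on few tokens. Its proof combines the mixed-norm argument of Littlewood (1930) with a moment bound of the type in Hitczenko (1993).

**Lemma 5.** For every $a$ there is a set $U$ of at most $2dh$ tokens such that
$$\sum_{e\text{ with a token outside }U}|a_e|^2\ \le\ \frac{12d}{h}\,\|f_a\|_{2h}^2 .$$

**Proof.** Fix a slot $s$, and write $f_a=\sum_{v\in\mathcal V_s}y_vQ_v$, where no $Q_v$ depends on the coordinates in $\mathcal V_s$. Put
$$I_v=\|Q_v\|_2^2=\sum_{e:\,v_s(e)=v}|a_e|^2 .$$
The pairwise sums of the $\kappa_e$ are distinct, so $\|Q_v\|_4^4\le2I_v^2$. By Hölder's inequality, $b_v=\|Q_v\|_1$ satisfies $b_v^2\ge\|Q_v\|_2^6/\|Q_v\|_4^4\ge I_v/2$ whenever $I_v>0$.

Rotation invariance of the $y_v$, Jensen's inequality in the other coordinates, and Parseval's identity give, in turn,
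$$\|f_a\|_{2h}^{2h}=\mathbb E\Bigl|\sum_vy_v|Q_v|\Bigr|^{2h}\ge\mathbb E\Bigl|\sum_vb_vy_v\Bigr|^{2h}\ge h!\sum_{v_1,\dots,v_h\text{ distinct}}b_{v_1}^2\cdots b_{v_h}^2 .$$

Let $U_s$ consist of the $h$ tokens in $\mathcal V_s$ with the largest $I_v$, or of all of them if there are fewer. Put $W_s=\sum_{v\in\mathcal V_s\setminus U_s}I_v$. Summing over $v_h,\dots,v_1$ successively shows that the last sum is at least $(W_s/2)^h$. Since $h!\ge(h/3)^h$, we obtain $W_s\le6\|f_a\|_{2h}^2/h$. Take $U=\bigcup_sU_s$ and add over the $2d$ slots. ∎

We now choose a periodic orbit that reproduces these moments, using a standard Vandermonde construction. Put $D=4dh$ and number the tokens $v=1,\dots,|\mathcal V|$. Let $P$ be the least prime exceeding $\max\{D,|\mathcal V|\}$, and put
$$k_v=\sum_{l=0}^{D-1}(v^l\bmod P)(DP)^l,\qquad k_0=(DP)^D,\qquad q=4hN^3k_0 .$$
By (8), $h\le\log q=O(h\lambda^{9/2})$. Let $y(t)$ have entries $\exp(2\pi\mathrm i\,k_vt/q)$ for $v\in\{0\}\cup\mathcal V$.

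**Lemma 6.** A product of at most $h$ of the functions $\chi_e$ and at most $h$ of their conjugates, with repetitions allowed, has the same average over $y(0),\dots,y(q-1)$ as over the torus.

**Proof.** The product is a monomial whose exponents satisfy $|r_0|\le3hN^3$ and $\sum_{v\in\mathcal V}|r_v|\le D$. We must show that $r_0k_0+\sum_vr_vk_v\equiv0\pmod q$ forces $r=0$.

The numbers $t_l=\sum_vr_v(v^l\bmod P)$ satisfy $|t_l|<DP$. Hence $r_0k_0+\sum_lt_l(DP)^l$ has modulus less than $q$, and it must vanish. Reducing modulo successive powers of $DP$ gives $t_l=0$ for all $l$, and then $r_0=0$.

At most $D$ of the $r_v$ are nonzero, and they solve a Vandermonde system of $D$ equations modulo $P$. Thus $P$ divides every $r_v$. Since $|r_v|\le D<P$, all of them vanish. ∎

### 5.3 The plant

Put $\mu=1/(10Nq)$ and $\Gamma=h\lambda^3$. Using the rational parametrisation of the circle, choose a point $\zeta$ of the torus, with rational real and imaginary parts, such that
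$$|\chi_e(\zeta)-\chi_e(y(1))|\le\mu\qquad\text{for all }e .$$
This requires $O(\log q)$ bits per entry of $\zeta$. The plant has one complex state for each mode, one real input and one real parameter:
$$\xi_{e,t+1}=(\chi_e(\zeta)+\theta)\,\xi_{e,t}+\mu u_t. \tag{9}$$
Its real state $x\in\mathbb R^{2N}$ consists of the real and imaginary parts of $\xi$. Thus $\Phi(z)=x$, and the excitation level is the mean of $\|x_t\|^2$. We consider the model $\theta=0$, for which $A$ is orthogonal.

Write $|\xi|_\infty=\max\{|\mathrm{Re}\,\xi|,|\mathrm{Im}\,\xi|\}$ for $\xi\in\mathbb C$. The $m=2M+3$ constraints are
$$|u|\le1,\qquad \Bigl|\sum_{e\in\mathcal E_j}\xi_e\Bigr|_\infty\le1\quad(j=1,\dots,M),\qquad\Bigl|\sum_{e\in\mathcal E}\xi_e\Bigr|_\infty\le\Gamma. \tag{10}$$

**Lemma 7.** Suppose a trajectory of (9) starts at $\xi_0=a$ and satisfies (10) for $q$ steps. Then
$$\sum_{e\in\mathcal E_j}|a_e|^2\le4\quad\text{for all }j,\qquad\|f_a\|_{2h}\le2\Gamma. \tag{11}$$
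The model is reachable, and it satisfies Assumption 1 with $\Theta_0=\{0\}$, $\tau=40hNq$ and $R=2h+1$.

**Proof.** For $t<q$,
$$|\xi_{e,t}-a_e\chi_e(y(t))|\le t\mu(|a_e|+1)\le\frac{|a_e|+1}{10N}. \tag{12}$$
Put $A_j^2=\sum_{e\in\mathcal E_j}|a_e|^2$. By Lemma 6, $A_j$ is the root mean square of $\sum_{e\in\mathcal E_j}a_e\chi_e(y(t))$ over $t<q$. Hence (10) and (12) give $A_j\le\sqrt2+(A_j+1)/10$, and so $A_j\le2$. Applying (10) and (12) to the full sum gives $|f_a(y(t))|\le\sqrt2\,\Gamma+3/10\le2\Gamma$. Lemma 6 now yields (11). In particular $\|x_0\|\le2h$.

The matrix $[B\ \ AB\ \cdots\ A^{q-1}B]$ has columns $\mu(\chi_e(\zeta)^t)_e$, viewed as real vectors. If $\zeta$ is replaced by $y(1)$, Lemma 6 shows that its rows are orthogonal, with norm $\mu\sqrt{q/2}$. This replacement changes the matrix by at most $\mu\sqrt q/10$ in Frobenius norm. Its least singular value is therefore at least $\mu\sqrt q/2$.

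It follows that an input sequence of norm at most $4h/(\mu\sqrt q)$ steers $x_0$ to the origin in $q$ steps. Along the way $|\xi_{e,t}|\le2+4h$. This trajectory, extended by zeros, lies in $\tau\mathcal Z$. ∎

**Lemma 8.** If the formula is satisfiable, then $\epsilon^*(0)\ge M/8$. If the conclusion of Lemma 4(b) holds, then $\epsilon^*(0)=O(h\lambda^8)$.

**Proof.** In the satisfiable case we use random signs, as in the Kahane–Salem–Zygmund inequality (Kahane, 1985). Choose one mode from each $\mathcal E_j$, using only the tokens of Lemma 4(a). Give these modes independent random signs $a_e=\pm1$, and put $a_e=0$ for the others.

The function $f_a$ depends on $y_0$ and on $O(\lambda^{9/2})$ other coordinates. Take a grid with $O(MN^3)$ values of $y_0$ and $O(dM)$ values of each other coordinate, fine enough to determine $\max|f_a|$ to within 1. It has $\exp(O(\lambda^{11/2}))$ points. At each point, Hoeffding's inequality gives
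$$\mathbb P\{|f_a(y)|>\Gamma-1\}\le4\exp\bigl(-(\Gamma-1)^2/(4M)\bigr)=\exp(-\Omega(\lambda^6)).$$
Hence some choice of signs has $|f_a|\le\Gamma$ on the whole torus. The free response $\xi_{e,t}=a_e\chi_e(\zeta^t)$ then satisfies (10) for all $t$, with $\|x_t\|^2=M$. Lemma 2 turns it into a burst whose mean of $\|x_t\|^2$ is at least $M/8$, and this burst can be repeated.

In the other case, let $a$ be the state at any instant of any infinite trajectory that satisfies (10). Take $U$ from Lemma 5. By (11), the modes with a token outside $U$ have total power at most $48d\Gamma^2/h$. The remaining modes belong to at most $J$ tests, and each test carries power at most 4. Therefore, at every instant,
$$\|x_t\|^2\le48d\Gamma^2/h+4J=O(h\lambda^8).\qquad∎$$

An algorithm *approximates* $\epsilon^*$ within a factor $r$ if it returns a number in $[\epsilon^*/r,\epsilon^*]$ with probability at least $2/3$. Its input consists of the rational model, the constraints, $\tau$ and $R$, written in binary.

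**Theorem 3.** Assume rETH. Consider reachable models with $n_u=p=1$ that satisfy Assumption 1 with $\Theta_0=\{0\}$. No randomised polynomial-time algorithm approximates $\epsilon^*(0)$ within a factor
$$O\bigl(g/(\log g)^{13}\bigr),\qquad g=\max\{\sqrt m,\ \log\tau\}.$$
The same holds with $g=\log(m\tau)$ when $\mathcal Z$ is required to be bounded.

**Proof.** By (8), the plant (9)–(10) can be constructed in time $2^{O(n^{9/10})}$. Its bit length obeys the same bound, since each $\chi_e(\zeta)$ has $O((N^3+d)\log q)$ bits.

By Lemmas 4 and 8, the excitation levels in the satisfiable and unsatisfiable cases differ by a factor $\Omega(h/\lambda^8)$, except with probability $0.01$. On these plants $h\le g=O(h\lambda^{9/2})$, so
$$g/(\log g)^{13}=O(h/\lambda^{17/2})=o(h/\lambda^8).$$
An algorithm with the stated factor would therefore decide satisfiability with bounded error in time $2^{O(n^{9/10})}=2^{o(n_0)}$. This contradicts rETH.

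For the second statement, add the constraints $|\xi_e|_\infty\le1$ for all $e$. Then $\mathcal Z$ is a product of bounded state and input polytopes. The free response in Lemma 8 satisfies the new constraints, and the steering trajectory in Lemma 7 still lies in $\tau\mathcal Z$. Now $m=O(N)$, so $h\le\log(m\tau)=O(h\lambda^{9/2})$ and the same argument applies. ∎

**Remark 3.** Theorem 3 excludes the factors $m^{1/2-\delta}$ and $(\log\tau)^{1-\delta}$ for every $\delta>0$. The trajectory in the satisfiable case is periodic, and the bound in the other case holds at each instant. The result therefore also applies when the level is defined as $\epsilon_\Phi/N_u$ for PE windows of a freely chosen length $N_u$.

**Remark 4.** The theorem limits the total computation spent on design. It applies to any method that returns an admissible experiment together with a guaranteed excitation level, whether by relaxation, linearisation or sampling. It does not limit a controller that spreads an exhaustive search over an unbounded run.

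## 6. Conclusions

Under symmetric hard constraints, a convex design attains the optimal long-run excitation level to within $O(\min\{\sqrt m,\log(m\tau)\})$. Given a constraint margin, this guarantee carries over to a robust adaptive controller. Under rETH, neither term can be improved in polynomial time by more than a power of its logarithm.

The analysis does not include a control cost, and the constants have not been optimised. The plants that establish the $\sqrt m$ bound have order quasi-polynomial in $m$. For bounded constraint sets, where $m\ge n_x+n_u$, the best possible dependence on $m$ alone remains open.

## References

Aaronson, S., Impagliazzo, R. and Moshkovitz, D. (2014). AM with multiple Merlins. *IEEE Conference on Computational Complexity*.

Alon, N. and Krivelevich, M. (2002). Testing $k$-colorability. *SIAM J. Discrete Math.*, 15.

Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. *Math. Programming*, 69.

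Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM*, 54.

Genceli, H. and Nikolaou, M. (1996). New approach to constrained predictive control with simultaneous model identification. *AIChE J.*, 42.

Hitczenko, P. (1993). Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.*, 84.

Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 63.

Ito, K. and Proutiere, A. (2026). Optimal centered active excitation in linear system identification. arXiv:2604.05518.

Jansson, H. and Hjalmarsson, H. (2005). Input design via LMIs admitting frequency-wise model specifications in confidence regions. *IEEE Trans. Automat. Control*, 50.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

Littlewood, J.E. (1930). On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.*, 1.

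Liu, D. and Khosravi, M. (2026). Safe performance-aware online input design. arXiv:2611.12822.

Lu, X. and Cannon, M. (2022a). Robust adaptive model predictive control with persistent excitation conditions. arXiv:2211.09275.

Lu, X. and Cannon, M. (2022b). Adaptive robust predictive control with sample-based persistent excitation. arXiv:2211.12478.

Lu, X., Cannon, M. and Koksal-Rivet, D. (2021). Robust adaptive model predictive control: performance and parameter estimation. *Int. J. Robust Nonlinear Control*, 31.

Manchester, I.R. (2010). Input design for system identification via convex relaxation. arXiv:1009.5614.

Marafioti, G., Bitmead, R.R. and Hovd, M. (2014). Persistently exciting model predictive control. *Int. J. Adaptive Control Signal Process.*, 28.

Nemirovski, A., Roos, C. and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Programming*, 86.

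Papadimitriou, C.H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 43.

Raghavan, P. and Thompson, C.D. (1987). Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7.

Rantzer, A. (1996). On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.*, 28.

Wagenmaker, A. and Jamieson, K. (2020). Active learning for identification of linear dynamical systems. *Conference on Learning Theory*. arXiv:2002.00495.
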